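# The ε-capacity region of the classical-quantum arbitrarily varying multiple access channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider any number of non-cooperating senders with finite alphabets, a finite-dimensional quantum receiver, and a jammer who sees neither messages nor keys. The jammer chooses from an arbitrary parameter set and may also supply entangled states of any dimension. For every average error probability $\varepsilon\in[0,1)$, we determine the capacity region when each sender shares an independent key with the receiver. For non-symmetrizable channels, deterministic codes have the same region.

At $\varepsilon=0$, the result removes the regularity assumptions of Dasgupta, Warsi and Hayashi and corrects their convex hull formula. We give a channel on which that formula allows a sum rate of at most 8, while a zero-error code attains 10. We also find a necessary and sufficient condition for the strong converse with independent keys. Finally, we exhibit a fixed classical channel whose $\varepsilon$-capacity region exceeds its capacity region for every $\varepsilon>0$.

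## I. Introduction

### A. Arbitrarily varying multiple access channels and their quantum extension

In an arbitrarily varying multiple access channel (AVMAC), several senders address one receiver while a jammer selects the channel at each use. Jahn [2] studied the classical problem with an independent key between each sender and the receiver. Gubner [3] and Ahlswede and Cai [4] determined when deterministic codes give both senders a positive rate. Constrained channels are treated in [5], [6].

For one sender and a quantum output, the capacity was found in [7], and a strong converse in [8]. Entangled jammers were studied in [9]. Random coding against infinite-dimensional jammers was treated in [10], again for one sender.

Dasgupta, Warsi and Hayashi [1] constructed universal decoders for the classical-quantum AVMAC (CQ-AVMAC). Their Theorem 3 identifies the two-sender random code capacity region with a convex hull $\mathcal R^\star$. It assumes that the channels are nearly dominated by finitely many of them. Their derandomization requires a finite or smoothly parametrized family. All their coding theorems concern vanishing error.

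### B. Non-vanishing error probability

For a fixed memoryless multiple access channel, allowing an error $\varepsilon<1$ does not enlarge the capacity region [11], [12]. Under channel uncertainty it may, as is known for compound channels [13]. Outage characterizations for mixed channels are studied in [14], [15]. Kubo and Nagaoka [16] give information-spectrum formulas for a known sequence of two-sender quantum channels. In none of these models does a jammer adapt the channel sequence to the code.

We determine the $\varepsilon$-capacity region of the CQ-AVMAC with independent keys and, for non-symmetrizable channels, without keys. To our knowledge, the result for $\varepsilon>0$ is new even for two classical senders and a finite parameter set. Table I gives a comparison.

**Table I. Relation to the closest studies**

| | Senders | Output | Channel uncertainty | Error |
|---|---|---|---|---|
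| [2]–[6] | 2 | classical | jammer, finite set | vanishing |
| [9], [10] | 1 | quantum | entangled jammer | vanishing; fixed in [10] |
| [16] | 2 | quantum | none | every $\varepsilon$, limiting formula |
| [1] | 2 (more outlined) | quantum | jammer, regular set | vanishing |
| This paper | any number | quantum | jammer, any set, entangled | every $\varepsilon$ |

### C. Approach

Senders who do not cooperate can coordinate only through the time index, which the jammer also knows. Whatever they hide from the jammer must be chosen independently. Our formula therefore has a public variable $U$ and independent private variables $G_1,\dots,G_T$.

For the converse, we extract these variables from an arbitrary code by revealing a few symbols of each codeword. For the direct part, we combine the universal tests of [17], [18], [1] with a version of Sen's tilting [19]. A de Finetti argument handles entangled attacks. The keys are shortened by a concentration bound on the receiver's space, so the size of the jammer plays no role.

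Section II states the results and Section III collects standard facts. Section IV constructs the test and the decoder. Sections V and VI treat random and deterministic codes. Section VII studies the dependence on $\varepsilon$.

## II. Formulation and summary of results

Logarithms are to base 2. Let $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_T$ be finite, and let the receiver's space $\mathcal H_B$ have dimension $2\le d<\infty$. Unless stated otherwise, $V$ ranges over the nonempty subsets of $[T]$. We write $R_V=\sum_{t\in V}R_t$.

**Definition 1 (Channel).** Let $\mathcal S$ be any nonempty set and $\mathcal H_E$ any nonzero Hilbert space. A CQ-AVMAC is a family of quantum channels $\mathcal N_{x,s}$ from $E$ to $B$, indexed by $x\in\mathcal X$ and $s\in\mathcal S$. An *attack* on $n$ uses is a finite mixture $\Phi$ of maps
$$x^n\mapsto(\mathcal N_{x_1,s_1}\otimes\dots\otimes\mathcal N_{x_n,s_n})(\sigma),$$
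where $s^n\in\mathcal S^n$ and $\sigma$ is a state on $\mathcal H_E^{\otimes n}$. The closure of the set of attacks on one use is a compact convex set $\mathcal W$ of classical-quantum channels.

The model of [1] is the case $\dim\mathcal H_E=1$.

**Definition 2 (Codes).** A *random code* has independent finite-valued keys $\gamma_1,\dots,\gamma_T$, codewords $x_t^n(m_t,\gamma_t)$ for $m_t\in[M_t]$, and POVMs $\{\Lambda_m^\gamma\}_m$. Its error is
$$\sup_\Phi\ \mathbb E\operatorname{Tr}\big[(\mathbb I-\Lambda^\gamma_m)\,\Phi(x^n(m,\gamma))\big],$$
where $m=(m_1,\dots,m_T)$ is uniform and independent of the keys. A code with constant keys is *deterministic*.

The region $\mathcal R_r(\varepsilon)$ consists of those $R\in\mathbb R_+^T$ for which some sequence of random codes has $\liminf\frac1n\log M_t\ge R_t$ for all $t$, and errors with upper limit at most $\varepsilon$. Deterministic codes define $\mathcal R_d(\varepsilon)$ in the same way.

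By a diagonal argument, each region is closed and equals the intersection of the corresponding regions over $\varepsilon'>\varepsilon$.

For a product distribution $p$ on $\mathcal X$ and a channel $W$, put $I_V(p,W)=I(X_V;B|X_{V^c})$.

**Definition 3 (Schedule and outage).** A *schedule* $\Sigma$ consists of independent finite-valued variables $U,G_1,\dots,G_T$ and distributions $p_t(\cdot|u,g_t)$ on $\mathcal X_t$. Put $p_{u,g}=\prod_tp_t(\cdot|u,g_t)$. For $\mathbf W=(W_u)_u\in\mathcal W^{\mathcal U}$, let
$$J_V(g,\mathbf W)=\sum_uP_U(u)\,I_V(p_{u,g},W_u).$$
The pair $(g,\mathbf W)$ is *in outage* at $R$ if $J_V(g,\mathbf W)<R_V$ for some $V$. Define
$$O(R|\Sigma)=\max_{\mathbf W}\Pr\{(G,\mathbf W)\text{ is in outage at }R\},\qquad O(R)=\inf_\Sigma O(R|\Sigma).$$

**Theorem 1 (Random codes).** *For every CQ-AVMAC and every $\varepsilon\in[0,1)$,*
$$\mathcal R_r(\varepsilon)=\operatorname{cl}\{R\in\mathbb R^T_+:O(R)\le\varepsilon\}.$$

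The formula involves only a single channel use. We do not claim that auxiliary alphabets of a fixed size attain the infimum. The Appendix bounds their sizes for each prescribed accuracy.

**Definition 4 (Symmetrizability).** The channel is *$V$-symmetrizable* if there are $W^a\in\mathcal W$, indexed by $a\in\mathcal X_V$, such that
$$W^{a'}(a,y)=W^a(a',y)\qquad(a,a'\in\mathcal X_V,\ y\in\mathcal X_{V^c}).\tag{1}$$
It is *non-symmetrizable* if this holds for no $V$.

**Theorem 2 (Deterministic codes).** *If the channel is non-symmetrizable, then $\mathcal R_d(\varepsilon)=\mathcal R_r(\varepsilon)$ for every $\varepsilon\in[0,1)$. Otherwise $\mathcal R_d(\varepsilon)$ has empty interior for $\varepsilon<1/4$.*

To describe the extreme values of $\varepsilon$, define
$$\mathcal R_0=\bigcup_{P_U,\,(p_u)}\Big\{R\in\mathbb R_+^T:\ R_V\le\sum_uP_U(u)\min_{W\in\mathcal W}I_V(p_u,W)\ \text{ for all }V\Big\},\tag{2}$$
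where the $p_u$ are product distributions. By Carathéodory's theorem, $|\mathcal U|\le2^T$ suffices and $\mathcal R_0$ is compact. Let $\mathcal C(W)$ be the region (2) for the singleton $\{W\}$, which is Winter's capacity region [20]. Put
$$\mathcal R_1=\bigcap_{W\in\mathcal W}\mathcal C(W).$$

**Theorem 3 (End points).** *For every CQ-AVMAC and $\varepsilon\in[0,1)$,*
$$\mathcal R_0\subseteq\mathcal R_r(\varepsilon)\subseteq\frac{1}{1-\varepsilon}\mathcal R_0,\qquad\operatorname{cl}\bigcup_{\varepsilon<1}\mathcal R_r(\varepsilon)=\mathcal R_1.$$
*Hence $\mathcal R_r(0)=\mathcal R_0$. The strong converse, meaning that $\mathcal R_r(\varepsilon)$ does not depend on $\varepsilon$, holds if and only if $\mathcal R_0=\mathcal R_1$.*

For two classical senders and finite $\mathcal S$, formula (2) is known. See [5] and [6, Theorem 1], where it is attributed to Jahn. The region $\mathcal R^\star$ of [1] is the closed convex hull of the sets in (2) with $|\mathcal U|=1$. The first part of the next theorem shows that these two regions can differ.

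Let $C(\varepsilon)$ denote the largest sum rate in $\mathcal R_r(\varepsilon)$.

**Theorem 4 (Examples).** *Among classical two-sender channels with finite $\mathcal S$, the following occur.*

1. *For one channel, a deterministic zero-error code has rates $(5,5)$, while every point of $\mathcal R^\star$ has sum rate at most 8. Thus the converse part of [1, Theorem 3] fails as stated.*
2. *One non-symmetrizable channel, with eight inputs per sender and $|\mathcal S|=4$, satisfies*
$$C(0)=\tfrac12,\qquad C(\varepsilon)\ge\tfrac12+\frac{\varepsilon^2}{40000}\quad(0<\varepsilon<1),\qquad\lim_{\varepsilon\to1}C(\varepsilon)=\tfrac34.$$
3. *For each $\varepsilon\in(0,1)$, there are channels with $C(\varepsilon)/C(0)$ arbitrarily close to $1/(1-\varepsilon)$. The factor in Theorem 3 is therefore optimal.*

## III. Notations and facts

We write $\{A\succeq B\}$ for the projector onto the nonnegative eigenspaces of $A-B$. A permutation $\pi$ acts on sequences and on tensor factors. For a channel $W$, put $\|W\|^2=\sum_x\|W(x)\|_2^2$, which is at most $|\mathcal X|$.

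**Fact 1.** Permutations and mixtures of attacks are attacks, and every product of elements of $\mathcal W$ is a limit of attacks.

Suppose some positions receive fixed inputs and their outputs are measured. The outcome probabilities do not depend on the other inputs, and the conditional channel on the remaining positions is an attack. In particular, the restriction of an attack to a set of positions is an attack.

Indeed, the adjoint channels turn this measurement into a measurement on part of the jammer's state.

**Fact 2.** The function $I_V(p,W)\in[0,\log d]$ is uniformly continuous, convex in $W$, and concave in each factor $p_t$ separately.

**Fact 3 (Universal states [17]).** For each sequence $z^b$ over a finite set $\mathcal Z$, there is a full-rank state $\omega[z^b]$ on $\mathcal H_B^{\otimes b}$ with these properties:

- $\omega[\pi z^b]=\pi\,\omega[z^b]\,\pi^\dagger$.
- It commutes with every operator invariant under the stabilizer of $z^b$.
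- Every state invariant under that stabilizer is at most $(b+1)^{d^2|\mathcal Z|}\omega[z^b]$.

To construct it, take on each level set of $z^b$ the uniform mixture of the normalized Schur–Weyl projectors. The last property holds because each level set has at most $(b+1)^{d-1}$ Young diagrams, with multiplicity spaces of dimension at most $(b+1)^{d(d-1)/2}$.

**Fact 4 (Hayashi–Nagaoka [21]).** For $0\preceq A\preceq\mathbb I$ and $B\succeq0$,
$$\mathbb I-(A+B)^{-1/2}A(A+B)^{-1/2}\preceq2(\mathbb I-A)+4B.$$

**Fact 5 (Ahlswede–Winter [22]).** Let $Y$ be a fixed convex combination of averages, each taken over $N$ independent centered Hermitian $D\times D$ matrices of norm at most one. Then, for $\kappa>0$,
$$\Pr\{Y\not\preceq\kappa\mathbb I\}\le De^{-N\kappa^2/2}.$$

For a single average, the Golden–Thompson inequality gives $\mathbb E\operatorname{Tr}e^{\kappa NY}\le D(\cosh\kappa)^N$. Convexity of the trace exponential extends this to convex combinations, and Markov's inequality gives the claim.

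**Fact 6 (Pinning [23]).** For a random sequence $X^n$ over $\mathcal A$ and any $k\ge1$, some set $S\subseteq[n]$ with $|S|<k$ satisfies
$$\frac1{n^2}\sum_{i,j}I(X_i;X_j|X_S)\le\frac{\log|\mathcal A|}{k}.$$

This follows by averaging $\sum_{l\le k}I(X_i;X_{j_l}|X_{j_1},\dots,X_{j_{l-1}})\le\log|\mathcal A|$ over independent uniform indices.

## IV. Construction of the universal test and the decoder

A *block* has $b$ positions with labels $u_1,\dots,u_b\in\mathcal U$, in which every label occurs. For $\mathbf W=(W_u)_u$, write $\mathbf W(x^b)=\bigotimes_iW_{u_i}(x_i)$.

### A. Test on one block

The first lemma is the conditional independence test of [18], [1], stated uniformly in the channel.

**Lemma 1.** *Fix $\mathcal U$ and $\eta,\beta>0$, and let $b$ be sufficiently large. Let $X_i\sim p_{u_i}$ be independent, where the $p_u$ are product distributions. For each $V$ and each real $r$, there are projectors $P_V(x^b)$ such that*
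$$\mathbb E_{X_V^b}P_V(X^b_V,x^b_{V^c})\preceq2^{-b(r-2\eta)}\mathbb I\quad\text{for all }x^b_{V^c},\tag{3}$$
*and every $\mathbf W$ with $\frac1b\sum_iI_V(p_{u_i},W_{u_i})\ge r$ satisfies*
$$\mathbb E\operatorname{Tr}\big[(\mathbb I-P_V(X^b))\mathbf W(X^b)\big]\le\beta.\tag{4}$$

*Proof.* Put $\nu=(b+1)^{d^2|\mathcal U||\mathcal X|}$, $\omega=\omega[u^b,x^b]$ and $\omega'=\omega[u^b,x^b_{V^c}]$. These states commute by Fact 3. Define
$$P_V(x^b)=\{\omega\succeq2^{b(r-\eta)}\omega'\}.$$

The left side $F$ of (3) is invariant under the stabilizer of $(u^b,x^b_{V^c})$. Averaging any state $\sigma$ over that group gives
$$\operatorname{Tr}F\sigma\le\nu\operatorname{Tr}F\omega'\le\nu2^{-b(r-\eta)}.$$
This proves (3) for large $b$.

The state $\rho=\mathbf W(x^b)$ commutes with $\omega$ and satisfies $\rho\preceq\nu\omega$. Hence, for $0<\tau<1/3$,
$$\operatorname{Tr}\rho(\mathbb I-P_V)\le2^{\tau b(r-\eta)}\operatorname{Tr}\rho\,\omega^{-\tau}\omega'^{\tau}\le\nu2^{\tau b(r-\eta)}\operatorname{Tr}\rho^{1-\tau}\omega'^\tau.$$
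Average over $X_V^b$, apply Hölder's inequality, and then average over $X^b_{V^c}$. The left side of (4) is at most $\nu2^{\tau b(r-\eta)}\prod_i\phi_\tau(p_{u_i},W_{u_i})$, where
$$\phi_\tau(p,W)=\mathbb E_{X_{V^c}}\|A\|_{1/(1-\tau)},\qquad A=\mathbb E_{X_V}W(X)^{1-\tau}.$$

Put $\bar W=\mathbb E_{X_V}W(X)$. The expansion $w^{1+s}=w+sw\ln w+O(s^2)$ is uniform for $w\in[0,1]$ and $|s|\le1/2$. It gives $A=\bar W+O(\tau)$ and
$$\operatorname{Tr}A^{1/(1-\tau)}=1-\tau\,\mathbb E_{X_V}\operatorname{Tr}W(X)\ln W(X)+\tau\operatorname{Tr}\bar W\ln\bar W+o(\tau).$$
Thus $\log\phi_\tau=-\tau I_V+o(\tau)$, uniformly in $(p,W)$. For a small fixed $\tau$, the bound is at most $\nu2^{-\tau b\eta/2}$, which tends to zero. ∎

### B. Reduction of an entangled attack

Consider $k+L$ identically labelled blocks. Let $\pi$ be a uniform label-preserving permutation of all their positions. Define the permuted attack by $\Phi_\pi(\pi x^n)=\pi\Phi(x^n)\pi^\dagger$. The next proof uses the chain rule method of Brandão and Harrow [24].

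**Lemma 2.** *For every block and $\beta>0$, there is $k$ with the following property. For every $L\ge1$ and every attack $\Phi$, there are a finite-valued variable $Z$ jointly distributed with $\pi$, attacks $\Phi_{\pi,z}$ on the last $L$ blocks, and $\mathbf W^z\in\mathcal W^{\mathcal U}$, such that:*

1. *The restriction of $\Phi_\pi$ to the last $L$ blocks is $\mathbb E[\Phi_{\pi,Z}|\pi]$.*
2. *The attack $\mathbb E[\Phi_{\pi,z}|Z=z]$ has the same restriction $\Psi_z$ to each block, and*
$$\mathbb E\max_{x^b}\|\Psi_Z(x^b)-\mathbf W^Z(x^b)\|_1\le\beta.\tag{5}$$

*Proof.* Consider the following thought experiment. Feed independent uniform inputs into $\Phi_\pi$, and measure each output with a fixed informationally complete POVM. Let $Y_{j,i}\in\mathcal Y$ record the input and the outcome at position $i$ of block $j$, and put $Y_j=(Y_{j,i})_i$. After averaging over $\pi$, the joint law is invariant under label-preserving permutations.

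The chain rule gives
$$\sum_{j=1}^k\sum_{i=1}^bI(Y_{k+1,i};Y_j|Y_{<j})\le b\log|\mathcal Y|.$$
Choose $j$ minimizing the inner sum and put $Z=Y_{<j}$. Let $\Phi_{\pi,z}$ be the conditional attack on the last $L$ blocks. Fact 1 gives the first assertion.

By symmetry, $\mathbb E[\Phi_{\pi,z}|Z=z]$ has a common block restriction $\Psi_z$. It also has a common restriction $W^z_u\in\mathcal W$ to single positions with label $u$.

Exchanging the first $i-1$ positions of blocks $j$ and $k+1$ shows that
$$\sum_iI(Y_{k+1,i};Y_{k+1,<i}|Z)=\sum_iI(Y_{k+1,i};Y_{j,<i}|Z)\le\frac{b\log|\mathcal Y|}{k}.$$
The left side is the expected relative entropy between the measurement laws of $\Psi_Z$ and $\mathbf W^Z$. The linear map from a block channel to its measurement law is injective. Pinsker's inequality and equivalence of norms therefore bound the left side of (5) by $c/\sqrt k$, where $c$ depends only on $b$, $d$ and $|\mathcal X|$. ∎

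### C. Simultaneous decoder

For message tuples, put $V(m,m')=\{t:m_t\ne m'_t\}$. Tests for different sets $V$ need not commute. We combine them by Sen's tilting idea [19] (see also [25]), implemented here by Möbius inversion.

**Lemma 3.** *Given projectors $\Pi_V(m)$ and $0<\theta\le1$, there is a POVM such that, with $c_T=34\cdot4^T$,*
$$\mathbb I-\Lambda_m\preceq c_T\Big(\theta^2\mathbb I+\theta^{-2}\sum_V(\mathbb I-\Pi_V(m))\Big)+16\sum_{m'\ne m}\Pi_{V(m,m')}(m').\tag{6}$$

*Proof.* Put $\Pi_\emptyset(m)=\mathbb I$. Take an ancilla with orthonormal basis $|S,m_S\rangle$, where $S\subseteq[T]$. Let $\theta_\emptyset=1$ and $\theta_S=\theta$ otherwise. Define
$$\Delta_S(m)=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}\,\Pi_{[T]\setminus S'}(m),$$
$$A_0=\mathbb I\otimes|\emptyset\rangle,\qquad A_m=\sum_S\theta_S\,\mathbb I\otimes|S,m_S\rangle,\qquad K_m=\sum_S\theta_S^{-1}\Delta_S(m)\otimes|S,m_S\rangle.$$
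Möbius inversion gives
$$K_{m'}^\dagger A_m=\sum_{S\subseteq V(m,m')^c}\Delta_S(m')=\Pi_{V(m,m')}(m').\tag{7}$$
In particular, $K_m^\dagger A_m=\mathbb I$.

Fix a unit vector $\psi$ and put $e=\sum_V\|(\mathbb I-\Pi_V(m))\psi\|^2$. For $S\ne\emptyset$, the coefficients in $\Delta_S$ sum to zero. The Cauchy–Schwarz inequality therefore yields
$$\|(A_m-A_0)\psi\|^2\le2^T\theta^2,\qquad\|(K_m-A_0)\psi\|^2\le4^Te/\theta^2.$$

Let $\Gamma_m=\{K_mK_m^\dagger\succeq\frac12\mathbb I\}$. Then $\Gamma_m\preceq2K_mK_m^\dagger$ and $\mathbb I-\Gamma_m\preceq4(\mathbb I-K_mK_m^\dagger)^2$. By (7),
$$\|(\mathbb I-\Gamma_m)A_m\psi\|^2\le4\|(A_m-K_m)\psi\|^2\le8\cdot4^T(\theta^2+e/\theta^2),$$
$$\|\Gamma_{m'}A_m\psi\|^2\le2\|\Pi_{V(m,m')}(m')\psi\|^2.$$

Let $\{\Lambda'_m\}$ be the square-root measurement of $\{\Gamma_m\}$, completed arbitrarily to a POVM. Put $\Lambda_m=A_0^\dagger\Lambda'_mA_0$. Then
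$$\langle\psi,(\mathbb I-\Lambda_m)\psi\rangle\le2\langle A_m\psi,(\mathbb I-\Lambda'_m)A_m\psi\rangle+2\|(A_m-A_0)\psi\|^2.$$
Fact 4 and the preceding bounds give (6). ∎

## V. Reliable communication with independent keys

### A. Achievability part of Theorem 1

By the closure properties following Definition 2, it suffices to prove the next statement. The bound on the key size is used in Section VI.

**Proposition 1.** *Fix $\Sigma$, $R$, $\lambda\in(0,1)$ and $\xi>0$. There are random codes with asymptotic rates $\lambda R$ whose error is at most $O(R|\Sigma)+\xi$ for all large $n$. Key $t$ takes at most $|\mathcal G_t|n^4$ values.*

#### 1) Parameters and tests

We may assume $P_U>0$. Choose $\eta,\delta\in(0,1)$ such that $\delta R_{[T]}\le\eta$, and $6\eta\le(1-\lambda)R_V$ whenever $R_V>0$. Choose $\theta\in(0,1)$ with $c_T(1+2^{T+1})\theta^2<\xi$, and put $\beta=\delta\theta^4$.

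Take $b\ge1/\eta$ large enough for Lemma 1, with labels whose type is within $\eta/\log d$ of $P_U$ in $\ell_1$. Take $k$ from Lemma 2. We let $L\to\infty$ with
$$n=(k+L)b,\qquad M_t=\lceil2^{Lb\lambda R_t}\rceil.$$
For other lengths, fewer than $b$ positions are ignored. Every $o(1)$ below is uniform in the attack.

For each $g$, let $P_{V,g}$ be the test of Lemma 1 for $(p_{u,g})_u$ and $r=R_V-\eta$. If $R_V=0$, use the identity instead. By the choice of labels, (4) holds whenever $(g,\mathbf W)$ is not in outage at $R$.

Apply this test to each of the last $L$ blocks $x^{(1)},\dots,x^{(L)}$ of $x^n$. Let $\Pi_{V,g}(x^n)$ project onto the event that at most $\delta L$ blocks reject. Then
$$\mathbb I-\Pi_{V,g}(x^n)\preceq\frac1{\delta L}\sum_{j=1}^L\big(\mathbb I-P_{V,g}(x^{(j)})\big).\tag{8}$$
For $R_V>0$, sum (3) over the possible sets of accepting blocks to obtain
$$\mathbb E_{X_V^n}\Pi_{V,g}(X_V^n,x^n_{V^c})\preceq2^{L-(1-\delta)Lb(R_V-3\eta)}\,\mathbb I\preceq2^{-Lb(R_V-5\eta)}\,\mathbb I.\tag{9}$$

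#### 2) Decoding strategy

The keys tell the receiver $g$ and the codebooks. The receiver privately draws $\pi$, permutes the outputs, and discards the first $k$ blocks. It then applies Lemma 3 to the projectors $\Pi_{V,g}(\pi x^n(m))$. This decoder does not depend on the channel.

As a reference ensemble, draw all words of sender $t$ independently from $\prod_ip_t(\cdot|u_i,g_t)$. Condition on the words of $m$ being $x^n$. Let $E^\pi_{g,m}(x^n)$ be the expected error operator on the retained outputs. It is at most $\mathbb I$.

At most $2^{Lb\lambda R_V}$ tuples $m'$ have $V(m,m')=V$, and none do when $R_V=0$. Hence (6), (8) and (9) give
$$E^\pi_{g,m}(x^n)\preceq(c_T\theta^2+o(1))\mathbb I+\frac{c_T}{\theta^2\delta L}\sum_{V,j}\big(\mathbb I-P_{V,g}((\pi x)^{(j)})\big).\tag{10}$$
Write $\bar E_{g,m}(x^n)=\mathbb E_\pi\,\pi^\dagger(\mathbb I\otimes E^\pi_{g,m}(x^n))\pi$ for the corresponding operator on all outputs.

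#### 3) Randomized encoder construction

We let a short key select a subcode of a larger codebook, as in [26]. Put $N=n^2$. For each $t$ and $g_t$, draw an array of independent words
$$x_{t,g_t}(h,m_t)\sim\prod_ip_t(\cdot|u_i,g_t),\qquad h\in\mathbb Z_N,\ m_t\in[M_t].$$
Also draw independent uniform functions $f_{t,r}:[M_t]\to\mathbb Z_N$ for $r\in\mathbb Z_N$.

Key $t$ is $(G_t,c_t,r_t)$, with independent components and with $c_t,r_t$ uniform on $\mathbb Z_N$. The sender transmits the word in column $m_t$ and row $h_t=c_t+f_{t,r_t}(m_t)$. This row is uniform and independent of $(G_t,m_t,r_t)$. Write $x_g(h,m)$ for the tuple of transmitted words.

We claim that the arrays and functions can be fixed so that the following hold.

**(a)** For all $(g,h,m)$, the decoder's error operator, averaged over $r=(r_t)_t$, is at most $\bar E_{g,m}(x_g(h,m))+2n^{-1/4}\mathbb I$.

**(b)** For every $g$ and uniform $(h,m)$, the law of any $b$ coordinates of $x_g(h,m)$ is within $o(1)$ of their reference law, uniformly in the coordinates.

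To prove (a), fix $(g,h,m)$. A *selection* $\varphi$ assigns a row to every column $m'_t\ne m_t$ of every sender. Let $D(\varphi)$ be the error operator for the resulting codebooks, averaged over $\pi$. The value $r$ produces the selection
$$\varphi^r_t(m_t')=h_t+f_{t,r_t}(m_t')-f_{t,r_t}(m_t).$$

First condition on the arrays. For fixed $r$, the $N$ selections $\varphi^{r+(j,\dots,j)}$, $j\in\mathbb Z_N$, are independent and uniform. Therefore Fact 5 applies to
$$\mathbb E_rD(\varphi^r)-\mathbb E_\varphi D(\varphi),$$
where $\varphi$ is uniform.

Next condition only on the transmitted words. For fixed $\varphi$, its $N$ shifts $\varphi+j$ use disjoint cells of the arrays. Therefore Fact 5 also applies to
$$\mathbb E_\varphi D(\varphi)-\bar E_{g,m}(x_g(h,m)).$$

Taking $\kappa=n^{-1/4}$, the inequality in (a) fails for a given triple with probability at most $2d^ne^{-n^{3/2}/2}$. There are only $2^{O(n)}$ triples.

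Each array has at least $n^2$ independent words. Hoeffding's inequality and a union bound over the $n^b$ choices of coordinates give (b) with probability tending to one. Fix a realization with both properties.

#### 4) Error analysis

Fix an attack $\Phi$ and apply Lemma 2. The resulting pair $(\pi,Z)$ does not depend on the keys or the messages. By (a), the error given $G=g$ is at most
$$\mathbb E_{\pi,Z}\,\mathbb E_{h,m}\operatorname{Tr}\big[E^\pi_{g,m}(x^n)\,\Phi_{\pi,Z}(\pi x^n)\big]+o(1),\qquad x^n=x_g(h,m).$$
Here $\Phi_{\pi,Z}$ reads only the last $L$ blocks of its argument.

If $(g,\mathbf W^Z)$ is in outage, bound the trace by one. Otherwise use (10). For fixed $(\pi,Z)$, each rejection probability in (10) depends on only $b$ coordinates of $x^n$, by Fact 1. Property (b) lets us give these coordinates their reference law at a cost $o(1)$.

The reference law is invariant under $\pi$. Averaging over $\pi$ given $Z$ therefore replaces the attack on each block by $\Psi_Z$. By (4) and (5), each rejection probability contributes at most $2\beta+o(1)$ in expectation on the event of no outage.

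Averaging over $G$, which is independent of $Z$, bounds the error by
$$\Pr\{(G,\mathbf W^Z)\text{ is in outage}\}+c_T\theta^2+\frac{2^{T+1}c_T\beta}{\theta^2\delta}+o(1).$$
The first term is at most $O(R|\Sigma)$. The rest is below $\xi$ for large $n$. This proves Proposition 1. ∎

### B. Converse part of Theorem 1

We first record a standard typical projector bound.

**Lemma 4.** *Let $\rho=\bigotimes_{i=1}^n\rho_i$ and $\sigma=\bigotimes_{i=1}^n\sigma_i$ be states with $\sigma_i\succeq\eta\mathbb I/d$. There is $c=c(d,\eta)$ such that every $0\preceq\Lambda\preceq\mathbb I$ satisfies*
$$\operatorname{Tr}\Lambda\rho\le3\cdot2^{D(\rho\|\sigma)+2n\eta}\operatorname{Tr}\Lambda\sigma+c/n.$$

*Proof.* Let $P$ project onto the eigenvalues of $\rho$ that are at most $2^{\operatorname{Tr}\rho\log\rho+n\eta}$. Let $Q$ project onto those of $\sigma$ that are at least $2^{\operatorname{Tr}\rho\log\sigma-n\eta}$.

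The single-site variances of $\log\rho_i$ and $\log\sigma_i$ in the state $\rho_i$ are bounded in terms of $d$ and $\eta$. By Chebyshev's inequality, $\operatorname{Tr}\rho(\mathbb I-P)$ and $\operatorname{Tr}\rho(\mathbb I-Q)$ are $O(1/n)$. Also $QP\rho PQ\preceq2^{D(\rho\|\sigma)+2n\eta}\sigma$. Now square the inequality
$$\|\sqrt\Lambda\sqrt\rho\|_2\le\|\sqrt\Lambda QP\sqrt\rho\|_2+\|(\mathbb I-P)\sqrt\rho\|_2+\|(\mathbb I-Q)\sqrt\rho\|_2.\qquad∎$$

Take a random code of length $n$, with rates $r_t=\frac1n\log M_t$ and error $e_n$. Put $k=\lceil\sqrt n\rceil$.

#### 1) Extraction of a schedule

For each sender and each value of its key, apply Fact 6 to the transmitted word. This gives a set $S_t(\gamma_t)$. Define
$$G_t=(\gamma_t,X_{t,S_t(\gamma_t)}).$$
Let $U$ be uniform on $[n]$, and let $p_t(\cdot|i,g_t)$ be the law of $X_{t,i}$ given $G_t=g_t$. This is a schedule $\Sigma_n$ that depends only on the code.

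The senders remain independent given $G$. Writing $X_i=(X_{t,i})_t$, we obtain
$$\frac1{n^2}\sum_{i,j}I(X_i;X_j|G)\le\frac{\log|\mathcal X|}k.\tag{11}$$

#### 2) Error in the event of outage

Fix $\mathbf W\in\mathcal W^n$, a set $V$, and $0<\eta\le1/2$. By Fact 1, the error on the product channel $\bigotimes_iW_i$ is at most $e_n$. Define
$$\sigma_{i,g}(x_{V^c})=(1-\eta)\sum_{x_V}p_{i,g}(x_V)W_i(x)+\eta\,\mathbb I/d,$$
$$F=\frac1n\sum_iD\big(W_i(X_i)\,\big\|\,\sigma_{i,G}(X_{i,V^c})\big).$$
Each divergence lies in $[0,\ell]$, where $\ell=\log(d/\eta)$. Operator monotonicity of the logarithm gives
$$\mathbb E[F|G]\le J_V(G,\mathbf W)-\log(1-\eta)\le J_V(G,\mathbf W)+2\eta.$$

Given $G=g$, Pinsker's inequality bounds the covariance of terms $i$ and $j$ by $\ell^2\sqrt{I(X_i;X_j|G=g)}$. Hence (11), Jensen's inequality and Chebyshev's inequality give
$$\Pr\{F>J_V(G,\mathbf W)+3\eta\}\le\frac{\ell^2}{\eta^2}\sqrt{\frac{\log|\mathcal X|}k}.\tag{12}$$

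Now fix the keys and $m_{V^c}$. As $m_V$ varies, $G$ takes at most $|\mathcal X|^k$ values. So does the state $\sigma_m=\bigotimes_i\sigma_{i,G}(X_{i,V^c})$. Therefore
$$\sum_{m_V}\operatorname{Tr}\Lambda_m\sigma_m\le|\mathcal X|^k.$$
Apply Lemma 4 to each message with $F\le r_V-3\eta$ and average:
$$\Pr\{\text{correct decoding},\ F\le r_V-3\eta\}\le3|\mathcal X|^k2^{-n\eta}+c/n.\tag{13}$$

Both (12) and (13) tend to zero uniformly in the code and in $\mathbf W$. A union bound over $V$ gives
$$e_n\ge\max_{\mathbf W}\Pr\{J_V(G,\mathbf W)<r_V-6\eta\text{ for some }V\}-o(1).\tag{14}$$

Let $R\in\mathcal R_r(\varepsilon)$ and $\lambda\in(0,1)$. Choose $\eta$ with $7\eta\le(1-\lambda)R_V$ whenever $R_V>0$. Along a sequence of codes achieving $R$, outage at $\lambda R$ eventually implies the event in (14). Thus
$$O(\lambda R)\le\limsup_nO(\lambda R|\Sigma_n)\le\varepsilon.$$
Letting $\lambda\to1$ completes the proof of Theorem 1. ∎

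## VI. Deterministic code capacity region

### A. Symmetrizable case

We use Gubner's attack [3]. Suppose (1) holds and every sender has at least two messages. The jammer draws a uniform $m'_V$ and uses $W^{x_{V,i}(m'_V)}$ at position $i$. Exchanging $m_V$ and $m'_V$ leaves the output state unchanged. The error is therefore at least $\frac12\Pr\{m_V\ne m'_V\}\ge\frac14$. This proves the second assertion of Theorem 2.

### B. First code construction

**Lemma 5.** *If the channel is non-symmetrizable, then for each $\xi>0$ there is a deterministic code with error at most $\xi$ and some number $K\ge2$ of messages per sender.*

The decoding principle is that of [27], [4]: two credible messages would yield a symmetrizer. We express credibility through low-degree influences [28].

*Proof.* By compactness, there is $\delta>0$ with the following property. For every $V$ and every family $(W^a)$, the difference of the two sides of (1) has root mean square Hilbert–Schmidt norm greater than $4\delta$, for uniform $(a,a',y)$.

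Use as labels all tuples $u=(u_t)_t$ of functions $u_t:[K]\to\mathcal X_t$. At a position labelled $u$, sender $t$ transmits $u_t(m_t)$. Write $u(m)$ for the joint input. Let each label occur many times in a block, and apply Lemma 2 with $L=1$ and $\beta=\xi/3$.

The codewords are invariant under $\pi$. Up to an error $\xi/3$, the retained block therefore sees a random product channel $(W_u)_u$ that is independent of $m$. With enough repetitions, tomography gives estimates satisfying
$$\|\hat\rho_u-W_u(u(m))\|_2\le\delta\quad\text{for all }u,\tag{15}$$
except with probability $\xi/3$.

Regard $u\mapsto W_u$ as a function of the independent uniform variables $u_t(j)$. Let $\sum_SW^{[S]}$, with $S\subseteq[T]\times[K]$, be its orthogonal Efron–Stein decomposition. Call $m$ *quiet* for $(W_u)$ if
$$\sum_{\substack{|S|\le2T\\ (t,m_t)\in S\text{ for some }t}}\mathbb E\|W^{[S]}\|^2\le\delta^2.$$
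The mean of this sum over $m$ is at most $2T|\mathcal X|/K$. Choose $K$, before the number of repetitions, so that all but a fraction $\xi/3$ of the messages are quiet.

The decoder outputs any $m$ that is quiet for some family in $\mathcal W^{\mathcal U}$ satisfying (15). The transmitted message qualifies with probability at least $1-\xi$. It remains to prove uniqueness.

Suppose $m\ne m'$ qualify, with families $(W_u)$ and $(W'_u)$. Put $V=V(m,m')$, and write $u(m)=(a,y)$ and $u(m')=(a',y)$. Then $a,a',y$ are independent and uniform, and
$$\|W_u(a,y)-W'_u(a',y)\|_2\le2\delta.$$
By quietness, $\mathbb E[W_u|a,a',y]$ is within $\delta$ in $L^2$ of $A^{a'}=\mathbb E[W_u|a']$. Likewise, $\mathbb E[W'_u|a,a',y]$ is within $\delta$ of $\tilde A^a=\mathbb E[W'_u|a]$.

Hence $A^{a'}(a,y)-\tilde A^a(a',y)$ has $L^2$ norm at most $4\delta$. Exchange $a$ and $a'$ and combine the two bounds. The family $(A^a+\tilde A^a)/2$ then has defect at most $4\delta$ in (1), which is a contradiction. ∎

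We next enlarge the message sets. Fix a binary code of length $L$, relative distance at least $1/4$, and rate bounded away from zero. Such codes exist by the Gilbert–Varshamov bound. Sender $t$ has a message $(c_t,w_t)$, where $c_t\in\mathbb Z_K$ and $w_t$ is a binary codeword. It uses the code of Lemma 5 repeatedly to send
$$c_t,\ c_t+w_{t,1},\ \dots,\ c_t+w_{t,L}.$$

Each transmission carries a uniform message tuple, so by Fact 1 it fails with probability at most $\xi$. Decoding succeeds if the first transmission is correct and fewer than $L/8$ of the others fail. By Markov's inequality, the error is at most $9\xi$.

For fixed $\xi$, we thus have a deterministic code of length $O(\log n)$ with at least $n^5$ messages per sender and error at most $9\xi$.

### C. Concatenated code

Following Ahlswede [29], use this code as a prefix to the code of Proposition 1. Each sender computes its key from its prefix message. The key has at most $|\mathcal G_t|n^4$ values, so its law can be reproduced within total variation distance $|\mathcal G_t|/n$. The receiver decodes the prefix and uses the resulting keys.

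For effects $A$ and $B$,
$$\mathbb I-A\otimes B\preceq(\mathbb I-A)\otimes\mathbb I+\mathbb I\otimes(\mathbb I-B).$$
By Fact 1, the total error is therefore at most $O(R|\Sigma)+10\xi+o(1)$, even if the attack is entangled across the two parts. The code is deterministic and has asymptotic rates $\lambda R$. Theorem 1 and the closure properties give $\mathcal R_r(\varepsilon)\subseteq\mathcal R_d(\varepsilon)$. The reverse inclusion is immediate, so Theorem 2 follows. ∎

## VII. Dependence on the error probability

### A. Proof of Theorem 3

Constant variables $G_t$ give $O(R)=0$ on $\mathcal R_0$, so $\mathcal R_0\subseteq\mathcal R_r(\varepsilon)$.

Suppose $O(R|\Sigma)\le\varepsilon'$. Put $\bar p_u=\prod_t\mathbb E\,p_t(\cdot|u,G_t)$. For a given $V$, choose $W_u$ to minimize $I_V(\bar p_u,\cdot)$. Independence of the $G_t$ and Fact 2 give
$$(1-\varepsilon')R_V\le\mathbb E\,J_V(G,\mathbf W)\le\sum_uP_U(u)\min_WI_V(\bar p_u,W).$$
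Thus $(1-\varepsilon')R\in\mathcal R_0$. Let $\varepsilon'\downarrow\varepsilon$ and take closures to obtain the first assertion.

If $R\notin\mathcal C(W)$, the constant choice $W_u=W$ puts every $g$ in outage, whatever the schedule. Since $\mathcal C(W)$ is closed, $\mathcal R_r(\varepsilon)\subseteq\mathcal R_1$.

Conversely, let $R\in\mathcal R_1$ and $\eta>0$. By compactness and uniform continuity, there are finitely supported laws $\nu_1,\dots,\nu_N$ on product distributions with the following property. For each $W\in\mathcal W$, some $j$ satisfies
$$\mathbb E_{p\sim\nu_j}I_V(p,W)\ge R_V-\eta\quad\text{for all }V.\tag{16}$$

Let $U=(p_{j,l})_{j\le N,\,l\le K}$ have independent entries $p_{j,l}\sim\nu_j$. Each $G_t$ is uniform on $[N]\times[K]$, and sender $t$ uses its own factor of $p_{G_t}$.

Given $\mathbf W$, choose $j$ satisfying (16) for $\bar W=\mathbb EW_U$. Bessel's inequality gives
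$$\sum_l\mathbb E\big\|\mathbb E[W_U|p_{j,l}]-\bar W\big\|^2\le|\mathcal X|,$$
so some $l$ contributes at most $|\mathcal X|/K$. Suppose all senders choose this pair $(j,l)$. For $K$ large, independently of $\mathbf W$, Fact 2 gives
$$J_V\ge\mathbb E\,I_V\big(p_{j,l},\mathbb E[W_U|p_{j,l}]\big)\ge R_V-2\eta.$$
For any $\lambda<1$, a sufficiently small $\eta$ therefore yields $O(\lambda R)\le1-(NK)^{-T}<1$. ∎

### B. Proof of Theorem 4, part 1

Each input consists of a mode in $\{0,1\}$ and a 30-bit string. Let $\mathcal S=\{1,2\}$. The output identifies which of three cases occurred and contains the following.

- If both modes are 0, it contains the XOR of the first six bits of the two strings.
- If both modes are 1, it contains $s$ and the string of sender $s$.
- If the modes differ, it contains nothing more.

Five uses in mode 0 deliver the XOR of two 30-bit messages. One use in mode 1 delivers one of the messages and names its sender. This is a zero-error code of length six with rates $(5,5)$.

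Now take any product input distribution. Let $A$ and $B$ be the probabilities of the first two cases. The Cauchy–Schwarz inequality gives $\sqrt A+\sqrt B\le1$.

Under $s=2$, the output entropy given $X_2$ is at most $1+6A$. The same bound holds with the senders exchanged. Under $s=1$, the unconditional output entropy is at most $2+6A+30B$. Thus the set in (2) with $|\mathcal U|=1$ satisfies
$$R_1+R_2\le2+6\min\{2A,\ A+5B\}.$$
The minimum is at most one. This is clear if $A\le1/2$. Otherwise put $a=\sqrt A>2/3$, and note that $A+5B-1\le2(3a-2)(a-1)\le0$. Taking convex hulls preserves $R_1+R_2\le8$. ∎

The converse in [1] averages the three rate bounds separately and then concludes membership in $\mathcal R^\star$. The example shows that the polytope defined by averaged bounds can be larger than the average of the polytopes.

### C. Proof of Theorem 4, part 2

We first turn a function $f(a,b,s)\in[0,1]$ on finite sets into a channel. The senders choose modes $a,b$ and bits $x,y$. The output is $(s,x\oplus y\oplus z)$, where $z$ is a noise bit with entropy $1-f(a,b,s)$.

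The set $\mathcal W$ is parametrized by distributions of $s$. Always $I_{\{1,2\}}\le\mathbb Ef$. If the bits are uniform and independent of the modes, all three quantities $I_V$ equal $\mathbb Ef$. By Theorem 3,
$$C(0)=\max_{P_a\times P_b}\min_s\mathbb Ef.\tag{17}$$
For a schedule with such uniform bits, write $J$ for the common value of the $J_V$. By Theorem 1, $C(\varepsilon)\ge c$ whenever $\Pr\{J<c\}\le\varepsilon$ for every $\mathbf W$.

Take $a,b,s\in\{\pm1\}^2$ and
$$f=\frac12+\frac18\big[a_1b_1+a_2b_2+s_1(a_1b_1-a_2b_2)+s_2(a_1b_2+a_2b_1)\big].$$
The bracket lies in $[-4,4]$. Independent randomization replaces $a,b,s$ by their means, which range over $[-1,1]^2$.

This channel is non-symmetrizable. Since $s$ is part of the output, (1) would force all its channels to use the same distribution of $s$. The output would then be independent of one sender's bit. That requires $f(\cdot,\cdot,s)\equiv0$ for some $s$, which is false.

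#### 1) The end points

For all real vectors $a,b$,
$$(a_1b_1-a_2b_2)^2+(a_1b_2+a_2b_1)^2=|a|^2|b|^2\ge(a\cdot b)^2.$$
The jammer can therefore make the bracket nonpositive. The choice $a=0$ makes it zero, so $C(0)=1/2$.

For any distribution of $s$, the average of $f$ over uniform $a=b$ is $3/4$. For uniform $s$, no pair of modes gives more. Thus $\mathcal R_1$ is the triangle $R_1+R_2\le3/4$, and Theorem 3 gives the stated limit.

#### 2) Small positive error

Let $q$ be a power of two with $17/\varepsilon\le q<34/\varepsilon$, and put $K=q^2+q+1$. Let $N$ be the $K\times K$ incidence matrix of the projective plane of order $q$. Its row and column sums are $q+1$, and $NN^{\mathsf T}=q\mathbb I+\mathbf1\mathbf1^{\mathsf T}$. Define
$$D=\mathbf1\mathbf1^{\mathsf T}-\frac K{q+1}N.$$
Then $\|D\|_\infty^2=K^2q/(q+1)^2\le K^2/q$, where $\|\cdot\|_\infty$ is the operator norm. Each column of $D$ has $\ell_1$ norm at most $2K$.

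Let $U=(w,v)$ be uniform on $\{\pm1\}^K\times\{\pm1\}^K$. Let the private variables $g,h$ be uniform on $[K]$. The senders use modes with means
$$a=(w_g,v_g),\qquad b=\frac1{2K}\big((w^{\mathsf T}D)_h,\ (v^{\mathsf T}D)_h\big).$$
If the jammer uses the mean $s(U)\in[-1,1]^2$, then
$$J=\frac12+\frac{(2D+FD)_{gh}}{16K},$$
where
$$F=\mathbb E\big[s_1(U)(ww^{\mathsf T}-vv^{\mathsf T})\big]+\mathbb E\big[s_2(U)(wv^{\mathsf T}+vw^{\mathsf T})\big].$$

The functions $(w_iw_j-v_iv_j)/\sqrt2$, for $i<j$, are orthonormal. So are the functions $w_iv_j$. By Bessel's inequality, each term of $F$ has Hilbert–Schmidt norm at most 2. Hence $\|FD\|_2^2\le16K^2/q$, and at most a fraction $16/q$ of the entries of $FD$ exceed one in absolute value.

Also $D_{gh}=1$ outside a fraction $(q+1)/K\le1/q$ of the pairs. With probability at least $1-17/q\ge1-\varepsilon$, we therefore have
$$J\ge\frac12+\frac1{16K}\ge\frac12+\frac1{32q^2}\ge\frac12+\frac{\varepsilon^2}{40000}.\qquad∎$$

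### D. Proof of Theorem 4, part 3

Fix $\rho,\tau>0$ with $\rho+2\sqrt\tau<\varepsilon$. Choose $K\times K$ matrices $N$ with entries in $\{0,1\}$ and
$$\|N-\rho\mathbf1\mathbf1^{\mathsf T}\|_\infty=o(K).$$
Independent Bernoulli entries suffice, since the expected fourth power of the Schatten 4-norm of this difference is $O(K^3)$.

Use the construction of the previous subsection with modes in $[K]$. A parameter $s=(A,B)$ is a pair of subsets of $[K]$, each of size at most $\tau K$. Put $f=1$ if $N_{ab}=0$, $a\notin A$ and $b\notin B$. Otherwise put $f=0$.

Against any pair of mode distributions, the jammer can block all modes of probability greater than $1/(\tau K)$. The remaining subprobability vectors have squared Euclidean norm at most $1/(\tau K)$. By (17),
$$C(0)\le1-\rho+o(1)\qquad(K\to\infty).$$

Now let $U$ be constant, and let each sender use a uniform private variable as its mode. For any distribution of $s$, at most a fraction $\sqrt\tau$ of each sender's modes are blocked with probability greater than $\sqrt\tau$. Thus $J\ge1-2\sqrt\tau$ outside an event of probability at most $\rho+2\sqrt\tau+o(1)$.

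For large $K$, this gives $C(\varepsilon)\ge1-2\sqrt\tau$. Theorem 3 then ensures $C(0)>0$. Letting $\rho\uparrow\varepsilon$ and $\tau\downarrow0$ proves the claim. ∎

## VIII. Conclusion

We have determined the $\varepsilon$-capacity region of the CQ-AVMAC with independent keys, for finite inputs and a finite-dimensional receiver. It depends only on the one-use set $\mathcal W$, so entanglement across uses does not help the jammer at any error level. The regions run from the coded time sharing region $\mathcal R_0$ to the intersection $\mathcal R_1$ of the individual capacity regions. They can leave $\mathcal R_0$ as soon as $\varepsilon$ is positive.

Deterministic codes attain the same regions on non-symmetrizable channels. For symmetrizable channels, we have not determined $\mathcal R_d(\varepsilon)$ beyond the statement in Theorem 2.

## Appendix: Sizes of the auxiliary alphabets

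Fix $\delta>0$. By Fact 2, there are finite grids of distributions on the $\mathcal X_t$ such that rounding all factors of $p$ changes each $I_V(p,W)$ by at most $\delta$. The grids depend only on $\delta$, $d$ and the input alphabets. Let $Q$ be the product of their sizes, and put
$$K=\lceil4^{T+1}Q(\log d)^2/\delta^4\rceil.$$

**Proposition 2.** *For every $R$ and $\Sigma$, there is a schedule $\Sigma'$ with each $G_t$ uniform on $[K]$ and $|\mathcal U|\le Q^K$, such that*
$$O(R'|\Sigma')\le O(R|\Sigma)+\delta,\qquad R'_t=\max\{R_t-2\delta,0\}.$$

*Proof.* Round the input distributions of $\Sigma$, and write $\hat J_V$ for the resulting quantities. Let $\psi$ equal one below $-2\delta$, equal zero above $-\delta$, and be affine in between. Define
$$h_{\mathbf W}(g)=\psi\big(\min_V(\hat J_V(g,\mathbf W)-R_V)\big).$$
Then $\mathbb Eh_{\mathbf W}(G)\le O(R|\Sigma)$. Moreover, $h_{\mathbf W}=1$ whenever the rounded schedule is in outage at $R'$.

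Draw $K$ independent samples of each $G_t$. Their product grid splits into cyclic diagonals, each consisting of $K$ independent copies $G^1,\dots,G^K$ of $G$. For a class of functions indexed by $\mathbf W$, put
$$\operatorname{Rad}(h)=\mathbb E\sup_{\mathbf W}\frac1K\sum_l\epsilon_lh_{\mathbf W}(G^l),$$
where the $\epsilon_l$ are independent uniform signs.

We use two standard facts [30, Lemmas 26.2 and 26.9]. The expected largest excess of an empirical mean over its expectation is at most $2\operatorname{Rad}$. Composition with an $L$-Lipschitz function multiplies $\operatorname{Rad}$ by at most $L$. Since $\min(x,y)=(x+y-|x-y|)/2$, the second fact gives
$$\operatorname{Rad}(h)\le\delta^{-1}\sum_V\operatorname{Rad}(\hat J_V).$$

Let $\mu_u(p)$ be the probability that the rounded distribution at $(u,G)$ equals the grid point $p$. Grouping the samples by $p$ and applying the Cauchy–Schwarz inequality gives
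$$\operatorname{Rad}(\hat J_V)\le\log d\,\sum_uP_U(u)\sum_p\sqrt{\mu_u(p)/K}\le\log d\,\sqrt{Q/K}.$$
Average over the diagonals. By the choice of $K$, some sample makes the grid mean of $h_{\mathbf W}$ at most $O(R|\Sigma)+\delta$ for every $\mathbf W$.

Use these samples as the new private alphabets. Each $u$ now determines one of at most $Q^K$ tables of input distributions. Merging values of $u$ with the same table only restricts the jammer, so it cannot increase the outage probability. ∎
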